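# From Noisy Samples to Global Stability of Unknown Linear-Plus-Homogeneous Networks: A Spanning Condition Replaces Small Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unknown networks of polynomial subsystems of degree $d\ge2$, with constant input matrices, couplings of lower degree, and a known bound on the coefficients and on the total coupling into each subsystem. We show that an algebraic *spanning condition* on the leading term of each subsystem can replace the small-gain condition. Suppose that the subsystems are spanning and that all non-leading terms are linear, as in linearly coupled quadratic networks. Then one short experiment yields decentralized controllers, sharing only a clock, that make the network globally asymptotically stable (GAS) and bring it to rest in a prescribed time. This holds for *every topology and every coupling strength*, with constants independent of the network size. For odd $d$, almost every subsystem with *one input* is spanning, and *$n+1$ noisy samples* of its $n$-dimensional state suffice. The spanning condition is also necessary if stabilizability for all linear parts is to survive small perturbations of the subsystem. With arbitrary lower-order terms, the same data turn any decentralized local stabilizer into a global one. Hence almost every network of odd degree with one input per subsystem can be globally stabilized from these samples and an accurate estimate of its linearization. The price is the use of fast pulses of large amplitude.

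## 1 Introduction

Power grids, vehicle formations and oscillator arrays consist of many small nonlinear units whose models are rarely known. The usual scalable way to stabilize them is to make each unit input-to-state stable (ISS) with respect to its neighbors and then check a small-gain condition [1]. Zaker, Nejati and Lavaei [2] showed that for polynomial subsystems this can be done from one trajectory per subsystem, through sum-of-squares (SOS) programs.

**Primary Challenge.** Such a guarantee is conditional: the programs must be feasible, and the resulting gains must be small. If either requirement fails, the user cannot tell whether the fault lies with the data, the certificate or the network. The difficulty is greatest for underactuated subsystems, where the coupling acts in directions that the input cannot cancel. We ask which subsystems can be stabilized from local data *in every network*, and how much data this takes.

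**Background Research.** SOS synthesis from noisy data for a single polynomial system was developed in [3]. The compositional method of [2] uses exact derivatives, known couplings, and more samples than there are monomials. Its recent extension [4] allows noisy states, unknown coupling weights and infinitely many subsystems, but retains a feasibility hypothesis and a small-gain condition. Classical decentralized designs tolerate strong couplings when these have a matched or triangular structure [5]. Vibrational control of networks [6] acts on the coupling weights themselves.

Our tools come from geometric control. For odd degree, the spanning condition is the controllability condition of Jurdjevic and Kupka [7]. We use their saturation argument together with the odd symmetry exploited by Brunovský [8]. Tree expansions go back to Butcher [9], steering through a universal nilpotent system to [10], and robust stabilization by iterated maneuvers appears in [11]. Homogeneous stabilization is treated in [12] and finite-time stabilization by time-varying feedback in [13]. Shrinking time slots and a two-phase period appear in the control of partial differential equations [14, 15]. These control designs start from a known nominal model and use its full state.

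**Original Contributions.** We construct *universal waveforms*, which depend on neither the dynamics nor the network. When all subsystems play one simultaneously, each moves in a direction determined by its own leading term, and the effect of linear couplings cancels to high order. These directions can be measured, so no model of the nonlinearity has to be identified. Under the bounds of Assumption 1, we obtain the following results.

1. For spanning subsystems whose non-leading terms are linear, we achieve GAS and prescribed-time convergence with no small-gain condition (Theorem 2).
2. For odd degree, almost every single-input subsystem needs only $n+1$ noisy state samples (Theorem 1 and Proposition 1). With a full dictionary, [2] uses at least $\binom{n+d}{d}$ samples and their derivatives.
3. For spanning subsystems with general lower-order terms, decentralized local stabilizability implies global stabilizability (Theorem 3). For odd degree, both hypotheses hold for almost every network (Corollary 1).
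4. The spanning condition exactly characterizes robust stabilizability for all linear parts (Theorem 4).

## 2 Problem description

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. For a network vector $x=[x_1;\dots;x_M]$, we set $\|x\|=\max_i|x_i|$. A homogeneous polynomial map $H$ of degree $d$ is identified with the symmetric $d$-linear map satisfying $H(x)=H(x,\dots,x)$, and $|H|$ is its multilinear norm. The entrywise positive and negative parts of a vector are $x^+$ and $x^-$, so $x=x^+-x^-$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

### 2.2 Individual Subsystems

Each subsystem has the form
$$\dot x_i=H_i(x_i)+B_iu_i+w_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m, \tag{1}$$
where $H_i$ is homogeneous of degree $d\ge2$. The signal $w_i$ collects the lower-order terms and the coupling.

**Definition 1.** A pair $(H,B)$ is *spanning* in either of the following cases.

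- The degree $d$ is odd, and $\mathbb R^n$ is the only subspace $V\supseteq\operatorname{im}B$ with $H(V)\subseteq V$.
- The degree $d$ is even, and $\operatorname{im}B$ and the vectors $H(Bs)$, $s\in\mathbb R^m$, generate $\mathbb R^n$ as a convex cone.

### 2.3 Interconnected Network

The subsystems are connected through
$$w_i=\sum_{k=1}^M A_{ik}x_k+g_i(t,x). \tag{2}$$
The constant matrix $A=\{A_{ik}\}$ contains the local linear terms and the linear couplings. The remainder $g$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. All of $H_i,B_i,A,g$ are unknown, and so is the topology.

**Assumption 1.** The degree $d$ and a number $L\ge1$ are known such that
$$|H_i|,\,|B_i|\le L,\qquad \|Ax\|\le L\|x\|,\qquad \|g(t,x)\|\le L(1+\|x\|^{d-1}).$$

The number $L$ may be arbitrarily large. Every finite network of polynomial subsystems of degree $d$ with constant input matrices and couplings of lower degree satisfies the assumption for some $L$. We call the network *linear-plus-homogeneous* if $g=0$. All quadratic networks in the model class of [2] are of this kind.

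### 2.4 GAS Property of Interconnected Network

A controller is *decentralized* if $u_i$ depends only on the present and past values of $x_i$ and on a common clock.

**Definition 2.** The closed loop is GAS if there is $\beta\in\mathcal{KL}$ such that
$$\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0),\qquad t\ge t_0,$$
for every initial state and every time $t_0$ at which the controller is switched on.

> **Problem 1.** From a few noisy state samples of one trajectory, design a decentralized controller that makes (1)–(2) GAS, without requiring the couplings to be weak. Determine for which subsystems this is possible.

## 3 Data-driven construction of local certificates

We first define a system that records how an input propagates through the linear and leading terms of any network.

*Trees* are defined recursively. The symbols $a=1,\dots,m$ are trees, called leaves. If $\tau,\tau_1,\dots,\tau_d$ are trees, then so are $[\tau]$ and the unordered tuple $\langle\tau_1,\dots,\tau_d\rangle$. Let $\alpha(\tau)$ and $h(\tau)$ count the operations $[\cdot]$ and $\langle\cdot\rangle$ in $\tau$. Then $\tau$ has $1+(d-1)h(\tau)$ leaves. A tree is *plain* if $\alpha(\tau)=0$. For plain trees, set
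$$\gamma_a(H,B)=Be_a,\qquad \gamma_{\langle\tau_1,\dots,\tau_d\rangle}(H,B)=H(\gamma_{\tau_1},\dots,\gamma_{\tau_d}).$$

Fix an integer $J\ge1$ and put $K=3(1+(d-1)J)$. Let $\mathcal T$ be the finite set of trees with $\alpha+h\le K$. On $\mathbb R^{\mathcal T}$, define a linear map and a symmetric $d$-linear map by
$$\mathcal Ae_\tau=e_{[\tau]},\qquad \mathcal H(e_{\tau_1},\dots,e_{\tau_d})=e_{\langle\tau_1,\dots,\tau_d\rangle},$$
where $e_\tau=0$ for $\tau\notin\mathcal T$. The *universal system* is
$$\dot y=\mathcal Ay+\mathcal H(y)+\sum_{a=1}^m v_ae_a. \tag{3}$$
It is triangular, so its solutions exist for all time.

**Definition 3.** A *waveform of order* $j\le J$ is a piecewise constant input $v:[0,1]\to\mathbb R^m$ whose response in (3) from $y(0)=0$ satisfies $y_\tau(1)=0$ whenever $h(\tau)<j$. Its *direction* is
$$\gamma(H,B)=\sum_{\tau\text{ plain},\ h(\tau)=j}y_\tau(1)\,\gamma_\tau(H,B).$$

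The cancellations in this definition must be exact, because near the origin any uncancelled term with few leaves could dominate the desired motion.

**Lemma 1.**

(a) If $d$ is odd and $\sigma$ is a plain tree with $h(\sigma)\le J$, there is a waveform of order $h(\sigma)$ with direction $\gamma_\sigma$.

(b) If $d$ is even and $s\in\mathbb R^m$, there are waveforms of orders $0$ and $1$ with directions $Bs$ and $H(Bs)$.

These waveforms do not depend on $(H,B)$.

*Proof.* For (b), the constant input $s$ has order $0$ and direction $Bs$. Next, choose a nonzero continuous piecewise linear function $\varphi$ with $\varphi(0)=\varphi(1)=0$ that is orthogonal to all polynomials of degree less than $K$. Normalize it so that $\int_0^1\varphi^d=1$, and put $v=\varphi's$. The coordinates with $h=0$ are multiples of $\varphi$ and of its first $K$ iterated integrals, so they vanish at time $1$. The direction is $H(Bs)\int_0^1\varphi^d=H(Bs)$.

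For (a), let $\mathcal R$ be the set reachable in (3) from $0$, in any time, by piecewise constant inputs. We show that $\mathcal R$ is closed and that $e_\sigma$ lies in its closure.

*Step 1: $\mathcal R$ is closed.* Group the coordinates into blocks with equal $(\alpha,h)$, and order the blocks by nondecreasing $\alpha+h$. The derivative of a block depends only on the input and on earlier blocks. Let $\mathcal R_k$ be the projection of $\mathcal R$ onto the first $k$ blocks. We prove by induction, starting from the trivial case $k=0$, that:

(i) every point of $\mathcal R_k$ can be steered to $0$ in the first $k$ blocks;

(ii) there is a continuous family of inputs on a fixed horizon, parametrized by a Euclidean space, whose endpoint map is proper and has image $\mathcal R_k$.

Let $\Lambda=\{\lambda:(0,\lambda)\in\mathcal R_k\}$, where $\lambda$ denotes the $k$-th block. An input that reaches $(0,\lambda)$ takes any $(0,q)$ to $(0,q+\lambda)$. Hence $\Lambda$ is closed under addition. Multiplying the input by $c\in\mathbb R$ replaces $\lambda$ by $c^\ell\lambda$, where $\ell=1+(d-1)h$ is odd. Thus $\Lambda$ is a subspace.

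Given $(z,q)\in\mathcal R_k$, steer $z$ to $0$. The point reached is $(0,\lambda)$ with $\lambda\in\Lambda$. Since $-\lambda\in\Lambda$, claim (i) follows. Applying the same steering input to another point $(z,q')\in\mathcal R_k$ shows that $q-q'\in\Lambda$.

Choose a basis $\lambda_1,\dots,\lambda_s$ of $\Lambda$ and inputs $v^1,\dots,v^s$ realizing it. Apply $c_1^{1/\ell}v^1,\dots,c_s^{1/\ell}v^s$ in turn, followed by the input with parameter $c'$ from the family for $k-1$. The endpoint is
$$\Big(\Phi(c'),\ q(c')+\sum_{b=1}^s c_b\lambda_b\Big),$$
where $\Phi$ is the previous endpoint map and $q$ is continuous. This map is proper. By the preceding paragraph, its image is $\mathcal R_k$. This proves (ii). A proper continuous map has closed image, so $\mathcal R$ is closed.

*Step 2: saturation.* Write $y\rightsquigarrow y'$ if $y'$ lies in the closure of the set reachable from $y$. This relation is transitive, by continuous dependence on initial states. Therefore
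$$V=\{w:\ y\rightsquigarrow y+sw\text{ for all }y\text{ and all }s\in\mathbb R\}$$
is a subspace. Short large inputs show that $e_a\in V$ for each leaf $a$.

Let $w\in V$ and $s\ne0$, and let $r$ have the sign of $s$. Starting from $y$, add $rw$, apply zero input for time $s/r^d>0$, and subtract $rw$. This gives $y\rightsquigarrow\xi(1)$, where
$$\dot\xi=sr^{-d}\big(\mathcal A(\xi+rw)+\mathcal H(\xi+rw)\big),\qquad\xi(0)=y.$$
As $|r|\to\infty$, the right-hand side tends to $s\mathcal H(w)$ uniformly on bounded sets. Hence $\mathcal H(w)\in V$. By polarization, $\mathcal H(V,\dots,V)\subseteq V$, and induction on $\sigma$ gives $e_\sigma\in V$.

By Step 1, some input $v$ reaches $e_\sigma$ exactly, at a time $t_*$. The input $t_*v(t_*t)$ reaches $t_*^{-h(\sigma)}e_\sigma$ at time $1$. A scalar multiple of it is the required waveform. ∎

From now on, fix a *library* of $p$ waveforms with directions $\gamma^1,\dots,\gamma^p$, and put
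$$\Gamma_i=[\gamma^1(H_i,B_i)\ \ \cdots\ \ \gamma^p(H_i,B_i)].$$
Let $\bar\gamma$ bound the norms of these directions over all pairs with $|H|,|B|\le L$. For a tuning parameter $\theta\in(0,1]$ and a scale $r>0$, define
$$T=T(r)=\theta^K\min\{r^{1/K},r^{1-d}\}.$$
For a waveform $v$ of order $j$, set $\ell=1+(d-1)j$. The *pulse* with scale $r$ and weight $c_i$ is
$$u_i(t)=\frac1T\Big(\frac{c_i}{T^j}\Big)^{1/\ell}v\Big(\frac tT\Big),\qquad 0\le t\le T. \tag{4}$$
We require $|c_i|\le r$, and also $c_i\ge0$ if $\ell$ is even.

The next lemma shows that simultaneous pulses decouple the network at every scale.

**Lemma 2.** There is $C\ge1$, depending only on the library, $d$ and $L$, with the following properties. Every pulse satisfies
$$|u_i(t)|\le C\theta^{-2K}\max\{r^d,r^{1/K}\}. \tag{5}$$
Let all subsystems apply (4) with a common waveform and scale, and let $\|x(0)\|\le r$. Under Assumption 1, put $E=\theta$. If the bound on $g$ in that assumption is replaced by $\|g\|\le W$, put $E=TW$. In either case, if $C(\theta r+E)\le r$, the solution exists on $[0,T]$ and
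$$\|x(t)\|\le C\theta^{-K}\max\{r,r^{1/K}\}, \tag{6}$$
$$|x_i(T)-x_i(0)-c_i\gamma(H_i,B_i)|\le C(\theta r+E). \tag{7}$$

*Proof.* The symbol $\lesssim$ hides constants that depend only on the library, $d$ and $L$. Put
$$\varepsilon=(r/T^j)^{1/\ell},\qquad \nu=T\varepsilon^{d-1}=(Tr^{d-1})^{1/\ell}.$$
Then $T\le\theta$, $\nu\le\theta$, and $r=\varepsilon\nu^j\le\varepsilon$. Since $j<\ell$, we have $\varepsilon T\le\max\{1,r\}$. Also $T^K\le\theta\min\{1,r\}$. Consequently,
$$\varepsilon\max\{T,\nu\}^{K+1}\le\theta r. \tag{8}$$
For $r\ge1$, we have $\varepsilon=\theta^{-Kj/\ell}r\le\theta^{-K}r$. For $r\le1$, the inequality $1/\ell\ge3/K$ gives $\varepsilon\le r^{1/\ell}/T\le\theta^{-K}r^{2/K}$. Since $|u_i|\lesssim\varepsilon/T$, this proves (5).

Let $\mathbf H$ and $\mathbf B$ act blockwise as $H_i$ and $B_i$. Their norms with respect to $\|\cdot\|$ are at most $L$. Associate a network vector with each tree by
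$$z_a=\big((c_i/T^j)^{1/\ell}B_ie_a\big)_{i=1}^M,\qquad z_{[\tau]}=TAz_\tau,\qquad z_{\langle\tau_1,\dots,\tau_d\rangle}=T\mathbf H(z_{\tau_1},\dots,z_{\tau_d}).$$
For each fixed tree, induction gives $\|z_\tau\|\lesssim\varepsilon T^{\alpha(\tau)}\nu^{h(\tau)}$.

Let $y$ be the response of (3) to the waveform, and put $z(t)=\sum_{\tau\in\mathcal T}y_\tau(t/T)z_\tau$. Then $z(0)=0$, $\|z(t)\|\lesssim\varepsilon$, and
$$\dot z=Az+\mathbf H(z)+\mathbf Bu-f.$$
Here $Tf$ is a combination, with bounded coefficients, of the vectors $z_\tau$ for the finitely many trees outside $\mathcal T$ whose immediate subtrees lie in $\mathcal T$. By (8), $T\|f\|\lesssim\theta r$.

At time $T$, the trees with $h<j$ have zero coefficients. The plain trees with $h=j$ have $\ell$ leaves, so they contribute exactly $c_i\gamma(H_i,B_i)$ to block $i$. Each remaining tree contributes $\lesssim\varepsilon\nu^j\theta=\theta r$.

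Put $\xi=x-z$. As long as $\|\xi\|\le3\varepsilon$, we have $\|x\|\lesssim\varepsilon$ and
$$\|\dot\xi\|\lesssim(1+\varepsilon^{d-1})\|\xi\|+\|f\|+\|g\|.$$
Moreover, $T(1+\varepsilon^{d-1})=T+\nu\le2\theta$, and so $\int\|g\|\lesssim E$ in both cases. Gronwall's inequality gives
$$\|\xi(t)-x(0)\|\lesssim\theta r+E.$$
If $C$ exceeds the hidden constant, the hypothesis yields $\|\xi\|\le2r<3\varepsilon$. The estimates therefore hold on all of $[0,T]$, which proves (6) and (7). ∎

We can now measure $\Gamma_i$. Fix a tolerance $\delta\in(0,1]$ and put
$$Q=2+(1+p\bar\gamma)/\delta.$$
In the *experiment*, all subsystems play the $p$ waveforms in turn, with weight $\rho$ and scale $Q\rho$. Each records its own state at the start and after every pulse. The records $\hat x_i^0,\dots,\hat x_i^p$ have errors of norm at most $\omega$. The data matrix is
$$Y_i=\rho^{-1}\big[\hat x_i^1-\hat x_i^0\ \ \cdots\ \ \hat x_i^p-\hat x_i^{p-1}\big].$$

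**Theorem 1.** Under Assumption 1, let $\rho\ge\max\{1,\|x(0)\|,4p\omega/\delta\}$ and $4pCQ\theta\le\delta$. Then the solution exists throughout the experiment, and
$$|Y_i-\Gamma_i|\le\delta\qquad\text{for all }i. \tag{9}$$

*Proof.* The error bound in (7) is at most $2CQ\theta\rho\le\delta\rho/(2p)$. By induction, the state at each sampling time has norm at most $\rho+p\bar\gamma\rho+\rho/2\le Q\rho$. Thus Lemma 2 applies to every pulse. Each column of $Y_i-\Gamma_i$ has norm at most $\delta/(2p)+2\omega/\rho\le\delta/p$. ∎

A *certificate* for subsystem $i$ is a matrix $G_i\in\mathbb R^{p\times2n}$, nonnegative in the rows of waveforms with even $\ell$, such that
$$\big|Y_iG_i+[I\ \ {-I}]\big|+\delta|G_i|\le\tfrac14. \tag{10}$$
This is a convex condition on local data. By (9) and (10), the weight vector $c=G_i[x_i^+;x_i^-]$ satisfies
$$|x_i+\Gamma_ic|\le\tfrac14|x_i|,\qquad |c|\le\frac{|x_i|}{4\delta}. \tag{11}$$

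**Proposition 1.**

(a) If $(H_i,B_i)$ is spanning, there is a library for which a certificate exists whenever (9) holds with sufficiently small $\delta$. For odd $d$, one can take $p=n$.

(b) For odd $d$, a certificate exists if the $n$-th singular value of $Y_i$ is at least $6\delta$.

(c) For odd $d$ and $m=1$, all pairs outside a proper algebraic subset are spanning, and one fixed library with $p=n$ serves in (a) for all of them.

*Proof.* For odd $d$, the span of all $\gamma_\sigma$ is the smallest $H_i$-invariant subspace containing $\operatorname{im}B_i$. So $n$ of these vectors form a basis. For even $d$, each vector $\pm e_k$ is a finite conic combination of vectors $B_is$ and $H_i(B_is)$. In both cases Lemma 1 provides a library and a matrix $G$, with the required signs, such that $\Gamma_iG=[-I\ \ I]$. The left side of (10) is then at most $2\delta|G|$. This proves (a).

For (b), take $G_i=Y_i^\top(Y_iY_i^\top)^{-1}[-I\ \ I]$. Then $\delta|G_i|\le\sqrt2/6<1/4$.

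For (c), use the trees $\sigma_1=1$ and $\sigma_{k+1}=\langle1,\dots,1,\sigma_k\rangle$ for $k<n$. With $B=b$ and $S=DH(b)/d$, their directions are $b,Sb,\dots,S^{n-1}b$. The determinant of these vectors is polynomial in $(H,b)$. It equals $1$ for
$$b=e_1,\qquad H(x)=x_1^de_2+d\sum_{k=2}^{n-1}x_1^{d-1}x_ke_{k+1},$$
so it is not identically zero. The case $n=1$ is immediate. ∎

**Remark 1.** For a heterogeneous network, one may take the union of the libraries in (a), built with a common $J$. By Theorem 1, (9) holds for every network that obeys the prior bounds and could have produced the records. The guarantees below therefore cover all such networks.

## 4 Compositional construction of the controller for interconnected network

Throughout this section, Assumption 1 and (9) hold, and every subsystem has a certificate. The parameter $\theta$ may differ from the one used in the experiment.

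A subsystem with $|x_i|\le\rho$ performs a *step at level $\rho$* by computing $c=G_i[x_i^+;x_i^-]$ and playing the $p$ waveforms in turn, with the entries of $c$ as weights and with scale $Q\rho$. A step lasts $pT(Q\rho)$.

**Lemma 3.** Let $\|x(0)\|\le\rho$. Suppose that each subsystem either starts a step at level $\rho$, or has $|x_i(0)|\le\rho/4$ and applies zero input. If
$$pC(\theta Q\rho+E)\le\rho/4, \tag{12}$$
then (6) holds throughout with $r=Q\rho$, and $\|x\|\le\rho/2$ at the end of the step.

*Proof.* Zero input is a pulse of weight zero. By (11), all weights have modulus at most $\rho/(4\delta)\le Q\rho$. Inductively, the state between pulses has norm at most
$$\rho+p\bar\gamma\rho/(4\delta)+\rho/4\le Q\rho.$$
Hence Lemma 2 applies to each pulse, and the errors add up to at most $\rho/4$. Without these errors, each final state would have norm at most $\rho/4$, by (11) or by hypothesis. ∎

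Choose a time $P>0$ and an accuracy $\eta\in[0,1]$, where $\eta=0$ is allowed only if $g=0$. Choose $\theta$ such that
$$8pCQ\theta\le1,\qquad p\theta^K\Big(2+\frac1{1-2^{-1/K}}\Big)\le P,\qquad 8pC\theta\le\eta\ \text{ if }\eta>0. \tag{13}$$
Put $N=1+CQ\theta^{-K}$, and choose $R$ such that
$$R\ge24pCL(2N^2)^{d-1},\qquad 4p(2N/R)^{d-1}\le P. \tag{14}$$
Let $\rho_k=2^{-k}NR$ for those $k\ge0$ with $\rho_k\ge\eta$. The controller repeats a period consisting of two phases.

- **Capture.** This phase lasts $P$. The scheduled input is zero.
- **Descent.** This phase consists of consecutive slots $k=0,1,\dots$ of lengths $pT(Q\rho_k)$. In slot $k$, subsystem $i$ performs a step at level $\rho_k$ if $\rho_k/4<|x_i|\le\rho_k$ at the start of the slot. Otherwise it applies zero input.

Summing two geometric series and using (13) shows that the descent lasts at most $P$.

Both phases are supervised by a local **guard**, with threshold $R'=R$ in capture and $R'=N^2R$ in descent. When $|x_i|\ge R'$ and no guard step is running at subsystem $i$, it drops any scheduled step and starts a guard step at level $\rho=|x_i|$. A guard step overrides the schedule and is aborted if $|x_i|$ reaches $N\rho$. It is also terminated at a change of phase. Whenever a guard step ends, the rule is applied afresh. No step is running at switch-on.

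**Lemma 4.** Consider one phase, entered at time $t_0$ either at its beginning or by switching on. The solution exists until the end of the phase, only finitely many guard steps occur, and
$$\|x(t)\|\le N\max\{\|x(t_0)\|,R'\}.$$
A complete capture phase ends with $\|x\|\le NR$.

*Proof.* Let $\lambda_i(t)$ be the level of the running guard step, or $R'$ if there is none. Then $|x_i|\le N\lambda_i$.

We claim that if all $\lambda_k$ are at most $S$ during a guard step of subsystem $i$, then $|x_i|\le S/2$ when that step is completed or aborted. This is clear if its level $\rho$ is at most $S/(2N)$. Otherwise,
$$|w_i|\le W:=3L(NS)^{d-1},\qquad T(Q\rho)\le\rho^{1-d}\le(2N/S)^{d-1}.$$
By (14), $TW\le3L(2N^2)^{d-1}\le\rho/(8pC)$. Apply Lemma 3 to this subsystem alone, with $A=0$ and $g=w_i(t)$, extending $w_i$ by zero after a possible abort. We obtain $|x_i|\le CQ\theta^{-K}\rho<N\rho$, so there is no abort. The step ends with $|x_i|\le\rho/2\le S/2$, as claimed.

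After $t_0$, the level of a new guard step is either $R'$ or the final norm of the preceding one. Induction over the guard events thus gives
$$\lambda_i\le S_0:=\max\{\|x(t_0)\|,R'\}.$$
States, inputs and velocities are therefore bounded. A completed guard step lasts at least $pT(QS_0)$, and an aborted one travels a distance of at least $(N-1)R'$. Hence guard events do not accumulate, and the solution extends continuously to the end of the phase.

Now suppose that all $\lambda_i$ are at most $S>R'$ from time $t$ on. Put $\Delta=p(2N/S)^{d-1}$. Steps of level above $S/(2N)$ last at most $\Delta$. So a guard step ending after $t+\Delta$ either has level at most $S/(2N)$ or began after $t$. In both cases it ends with norm at most $S/2$. It follows that all $\lambda_i$ are at most $\max\{R',S/2\}$ after $t+2\Delta$.

Repeat this for $S=S_0,S_0/2,\dots$ while $S>R'$. The total time is less than $4p(2N/R)^{d-1}\le P$, which proves the last assertion. ∎

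The following theorem is the main result. It imposes no compositional condition.

**Theorem 2.** Let Assumption 1 and (9) hold, and let each subsystem have a certificate (10).

(a) If $g=0$, the controller with $\eta=0$ makes the network GAS. There is $\psi\in\mathcal K_\infty$ such that, for every switch-on time $t_0$ and every initial state,
$$\|x(t)\|+\|u(t)\|\le\psi(\|x(t_0)\|)\quad(t\ge t_0),\qquad x(t)=0\quad(t\ge t_0+4P).$$

(b) For general $g$ and $\eta>0$, all solutions are bounded, and $\|x\|\le\eta$ at the end of every complete period.

The schedule, the thresholds and $\psi$ can be chosen to depend only on the library and on $d,L,\delta,P,\eta$. In particular, they are independent of $M$ and of the topology.

*Proof.* By Lemma 4, solutions exist for all time, and a complete capture phase ends with $\|x\|\le\rho_0$.

Condition (12) holds at every level $\rho_k$. This follows from (13), with $E=0$ in case (a) and $E=\theta\le\rho_k/(8pC)$ in case (b). By Lemma 3 and induction, slot $k$ begins with $\|x\|\le\rho_k$ and ends with $\|x\|\le\rho_k/2$. During these slots,
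$$\|x\|\le CQ\theta^{-K}\rho_0<N^2R,$$
so the guard does not intervene.

If $\eta>0$, the last level is below $2\eta$. Together with Lemma 4, this proves (b). If $\eta=0$, continuity gives $x=0$ at the end of the period, and the network then stays at rest. The first complete period ends by $t_0+4P$.

It remains to construct $\psi$. At most four phases precede the end of that period, so Lemma 4 gives
$$\|x(t)\|\le N^4\max\{\|x(t_0)\|,N^2R\}. \tag{15}$$

For small states we need a sharper bound. While $\|x\|\le1$, the guard is inactive and $\|\dot x\|\le2L\|x\|+L\|u\|$. Suppose that a period, or its remaining part, is entered with $\|x\|=s$ small. Until the first step of any subsystem in that period, $\|x\|\le e^{4LP}s$. That step has level below $4e^{4LP}s$. So do all later steps in the period, since the scheduled levels decrease. By (5), $\|u\|=O(s^{1/K})$. Gronwall's inequality then gives $\|x\|=O(s^{1/K})$ throughout the period, which is below $1$ for small $s$. Applying this twice yields
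$$\sup_{t\ge t_0}\|x(t)\|=O\big(\|x(t_0)\|^{1/K^2}\big)\qquad\text{as }x(t_0)\to0, \tag{16}$$
with constants depending only on the listed parameters.

Every step has level at most $4\sup_t\|x(t)\|$. Therefore (5), (15) and (16) bound $\|x\|+\|u\|$ by a finite nondecreasing function of $\|x(t_0)\|$ that tends to zero at zero. Such a function has a majorant $\psi\in\mathcal K_\infty$. Definition 2 holds with $\beta(s,t)=\psi(s)e^{4P-t}$. ∎

When $g\neq0$, terms of intermediate degree may dominate $H_i$ near the origin. The next theorem shows that this local problem is the only one left.

A *local stabilizer* consists of locally Lipschitz laws
$$u_i=k_i(x_i,\zeta_i),\qquad\dot\zeta_i=f_i(x_i,\zeta_i),$$
together with $\eta\in(0,1]$ and $\beta\in\mathcal{KL}$, such that
$$\|(x,\zeta)(t)\|\le\beta(\|(x,\zeta)(t_0)\|,t-t_0)\qquad\text{whenever }\|(x,\zeta)(t_0)\|\le\eta. \tag{17}$$
Here $\|(x,\zeta)\|=\max\{\|x\|,\|\zeta\|\}$. Static laws are included.

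**Theorem 3.** Let Assumption 1 and (9) hold, let each subsystem have a certificate, and let a local stabilizer be given. Then a decentralized controller makes the closed loop, with state $(x,\zeta)$, GAS. After a time independent of the initial state, it coincides with the local stabilizer.

*Proof.* Cut off $k_i$ and $f_i$ outside the ball of radius $\beta(\eta,0)$, so that they are bounded. This preserves (17). Enlarge $L$ so that $|f_i|\le L$ and $g+\mathbf Bk$ obeys the bound in Assumption 1.

Choose $P$ with $\beta(\eta,P)\le\eta/4$. Construct the pulse controller for $P$ and $\eta$, requiring also $R>\beta(\eta,0)$. Apply the sum of its input and $k_i$. At the end of each period, reset $\zeta_i$ to zero if $|\zeta_i|>\eta$.

The proof of Theorem 2(b) uses only the bound on the remainder, so it applies with $g+\mathbf Bk$. The first complete period therefore ends with $\|(x,\zeta)\|\le\eta$. By (17), the norm stays below $R$ in the next capture phase and is at most $\eta/4$ from its end onward. Since all levels satisfy $\rho_k\ge\eta$, no step or reset occurs again. Convergence is thus uniform over all initial states and times.

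Before that time, $x$ obeys (15), and $\|\zeta\|\le\|\zeta(t_0)\|+4LP$. If the initial norm $s\le\eta$ satisfies $\beta(s,0)\le\eta/4$, no step or reset ever occurs, and (17) applies throughout. Uniform stability, boundedness and convergence together give a $\mathcal{KL}$ estimate. ∎

For odd degree, the hypotheses of Theorem 3 hold almost always.

**Corollary 1.** Let $d\ge3$ be odd. Fix $M$, $n$, and any polynomial coupling $q$ of degree less than $d$ with $q(0)=0$. Consider
$$\dot x_i=F_i(x_i)+b_iu_i+q_i(x),\qquad u_i\in\mathbb R,$$
where $F_i$ is polynomial of degree at most $d$ and $F_i(0)=0$. For all coefficients of $(F_i,b_i)_{i\le M}$ outside a proper algebraic subset, the following hold.

(a) For sufficiently small $\delta$, the experiment yields certificates from $n+1$ samples per subsystem.

(b) A decentralized controller makes the network GAS. Moreover, there is $\delta'>0$ such that one controller does so for all networks of this form that obey a given coefficient bound, satisfy (9), and have a linearization at the origin within $\delta'$ of the true one.

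*Proof.* Part (a) follows from Theorem 1 and Proposition 1(c).

For (b), put $A_0=\operatorname{blkdiag}(DF_i(0))$ and $D_0=Dq(0)$. A *fixed mode* is a common eigenvalue of all matrices $A_0+D_0+\mathbf BZ$ with $Z$ block diagonal. By the theorem of Wang and Davison [16], decentralized linear dynamic feedback can make the linearized closed loop Hurwitz if and only if all fixed modes have negative real part.

By pole placement, choose block diagonal $\bar A,\bar B,\bar Z$ such that $\bar A$ and $\bar A+\bar B\bar Z$ have disjoint spectra. The resultant of the characteristic polynomials of
$$A_0+D_0\qquad\text{and}\qquad A_0+D_0+\mathbf B\bar Z$$
is polynomial in $(A_0,\mathbf B)$. It is nonzero at $(s\bar A,s\bar B)$ for large $s$, as one sees by dividing both matrices by $s$. Outside its zero set there are no fixed modes.

Take a stabilizing linear controller and a strict quadratic Lyapunov function for its closed loop. The Lyapunov inequality persists for nearby linearizations, and the coefficient bound controls the nonlinear remainder uniformly. Thus (17) holds with common $\eta$ and $\beta$. The construction in Theorem 3 then gives one controller for all the stated networks. ∎

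**Algorithm 1.**

1. Choose a library and a tolerance $\delta$.
2. Run the experiment of Theorem 1, and form $Y_i$ at each subsystem.
3. Solve (10) locally. If some subsystem has no certificate, halve $\delta$ and return to Step 2.
4. Apply Theorem 2(a) if $g=0$, or Theorem 3 with a local stabilizer otherwise.

For spanning subsystems and a library as in Proposition 1, the loop terminates after finitely many experiments.

## 5 Discussions

### 5.1 Necessity of the Spanning Condition

Call a system *obstructed* if there are a neighborhood of the origin, and initial states arbitrarily close to the origin, from which the solution leaves that neighborhood under every locally integrable input. No controller makes such a system GAS, even with an exact model and access to the full state.

**Theorem 4.** Suppose that $(H,B)$ is not spanning.

(a) If $d$ is odd, then $\dot x=x+H(x)+Bu$ is obstructed.

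(b) If $d$ is even, then for every matrix $A_0$ there are $\tilde H$ arbitrarily close to $H$ and a matrix $D$ such that the following network is obstructed:
$$\dot x_1=A_0x_1+\tilde H(x_1)+Bu_1+Dx_2,\qquad \dot x_2=A_0x_2+\tilde H(x_2)+Bu_2+Dx_1.$$

Consequently, a pair is spanning if and only if it has a neighborhood such that every linear-plus-homogeneous network built from pairs in that neighborhood can be made GAS.

*Proof.* For (a), let $V\supseteq\operatorname{im}B$ be a proper invariant subspace, and let $\pi$ be the orthogonal projection onto $V^\perp$. Since $\pi H(x-\pi x)=0$,
$$|\pi H(x)|\le d|H|\,|x|^{d-1}|\pi x|.$$
Near the origin, $\frac{d}{dt}|\pi x|\ge\frac12|\pi x|$ under every input. This proves (a).

For (b), a proper convex cone lies in a half-space. So there is a unit vector $\xi\perp\operatorname{im}B$ with $\xi^\top H(Bs)\ge0$ for all $s$. For $\epsilon>0$ and $\lambda\ge0$, put
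$$\tilde H(z)=H(z)+\epsilon|z|^d\xi,\qquad D=\xi\xi^\top(\lambda I-A_0).$$
Let $\pi$ project orthogonally onto $(\operatorname{im}B+\mathbb R\xi)^\perp$, and set
$$a=\xi^\top(x_1+x_2),\qquad y=[\xi^\top(x_1-x_2);\ \pi x_1;\ \pi x_2].$$
Then
$$\dot a=\lambda a+\xi^\top\tilde H(x_1)+\xi^\top\tilde H(x_2).$$
The inputs do not enter $\dot y$, and $\lambda$ enters only through the damping term $-\lambda y_1$. Hence, for $|x|\le1/2$,
$$\tfrac{d}{dt}|y|^d\le c_1|y|^{d-1}|x|,$$
with $c_1$ independent of $\lambda$.

The function $\xi^\top\tilde H(x_1)+\xi^\top\tilde H(x_2)-c_1|y|^{d-1}|x|$ is continuous and positively homogeneous of degree $d$. It is positive at nonzero points with $a=0$ and $y=0$, because there $x_1,x_2\in\operatorname{im}B$. By compactness of the unit sphere, it is bounded below by $-c_2(a^d+|y|^d)$ for some $c_2\ge0$ independent of $\lambda$.

Take $\lambda=2c_2+1$ and $U=a-|y|^d$. If $U>0$ and $|x|\le1/2$, then $|y|^d<a\le1$, and so
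$$\dot U\ge(\lambda-2c_2)a\ge U.$$
Every solution starting from $x_1=x_2=s\xi$ with small $s>0$ therefore leaves the ball $|x|\le1/2$. This proves (b).

Parts (a) and (b) give one direction of the equivalence. For the other, take $Y_i$ to be the direction matrix of the given spanning pair, with a library and $\delta$ as in Proposition 1(a). Nearby pairs satisfy (9), so Theorem 2(a) applies. ∎

**Remark 2.** Corollary 1 is false for even degree whenever $m<n$. Suppose that each $B_i$ has full column rank and that $\xi_i^\top H_i$ is positive definite for some $\xi_i\perp\operatorname{im}B_i$. This is a nonempty open condition. The derivative of $\sum_i\xi_i^\top x_i$ is then at least $c\|x\|^d-c'(1+\|x\|^{d-1})$ for some $c,c'>0$, whatever the input. Once this sum is large it keeps increasing, so global stabilization is impossible.

### 5.2 Computational Complexity Analysis

Each subsystem solves the convex problem (10), which has $2np$ unknowns. For odd degree and $p=n$, Proposition 1(b) reduces this to inverting one $n\times n$ matrix, so the network requires $O(Mn^3)$ operations. No derivatives, neighbor measurements or SOS programs are used for the certificates.

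The library is computed once, independently of the plant. For even degree this requires solving linear moment equations. For odd degree, one solves polynomial equations in the values and durations of a piecewise constant input, increasing the number of pieces until a solution exists. Lemma 1 guarantees termination, but we give no bound on this cost.

### 5.3 Limitations

The pulses are fast, and their amplitudes and the resulting transients can be very large. The experiment's amplitude grows with the noise level. The results therefore do not address input or state constraints.

Noise is allowed in the data, but the running controller uses exact local states and an exact common clock. In Theorem 2(a), the slots accumulate at the end of each period while the inputs tend to zero. Theorem 3 uses finitely many slots but needs a local stabilizer, and the accuracy $\delta'$ in Corollary 1 may depend on the network, including its size.

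Finally, a non-spanning subsystem may still be stabilizable for a particular linear part. The academic and Lu benchmarks of [2] are of this kind and are not covered here.

## 6 Case studies

The following examples are analytical applications of Theorem 2(a).

### 6.1 Spacecraft Network with Two Torques

Remove the third torque from each spacecraft in the benchmark of [2]. With moments of inertia $J_1,J_2,J_3$,
$$H(x)=\Big[\tfrac{J_2-J_3}{J_1}x_2x_3;\ \tfrac{J_3-J_1}{J_2}x_1x_3;\ \tfrac{J_1-J_2}{J_3}x_1x_2\Big],\qquad B=\big[e_1/J_1\ \ \ e_2/J_2\big].$$
The linearization of an isolated spacecraft has an uncontrollable zero eigenvalue. No polynomial feedback stabilizes it exponentially, so the synthesis conditions of [2] are infeasible for every dataset.

On the other hand,
$$H(Bs)=\frac{J_1-J_2}{J_1J_2J_3}\,s_1s_2\,e_3,$$
so the pair is spanning exactly when $J_1\ne J_2$. A suitable library has the four directions $Be_1$, $Be_2$ and $H(B[1;\pm1])$. Five noisy samples per spacecraft therefore suffice for GAS under any linear coupling with a known bound.

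### 6.2 Oscillator Network with One Real Input

Identify $\mathbb R^2$ with $\mathbb C$ and consider the Stuart–Landau network
$$\dot z_i=\kappa_i|z_i|^2z_i+\sum_kA_{ik}z_k+u_i,\qquad u_i\in\mathbb R.$$
The two directions of Proposition 1(c) are $1$ and $\kappa_i$. They span the plane exactly when $\operatorname{Im}\kappa_i\ne0$. Under this condition, three noisy samples per oscillator suffice for GAS, for any $A$ with a known bound. This includes $\operatorname{Re}\kappa_i>0$, where an uncontrolled oscillator can escape to infinity in finite time.

## 7 Conclusion

For linear-plus-homogeneous networks, a spanning condition on each subsystem replaces both SOS feasibility and the small-gain condition. It can be certified from a few noisy state increments, and it is exactly the condition for robust stabilizability under all linear parts. With general lower-order terms, it reduces global decentralized stabilization to local stabilization, which settles the problem for almost every network of odd degree with lower-degree couplings. Obtaining such guarantees with moderate amplitudes and without a common clock remains open.
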